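# Dithered Stochastic Gradient Methods for Non-Smooth Non-Convex Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an $\epsilon$-stationary point of a smooth non-convex loss plus an arbitrary lower semicontinuous regularizer. The best known gradient call complexities are $O(\epsilon^{-4})$ in general, $O(\epsilon^{-3})$ for smooth samples, and $O(n+\sqrt n\,\epsilon^{-2})$ for finite sums. We show that a small Gaussian linear perturbation of the objective, unknown to the algorithm, makes the problem much easier. The last two complexities fall to $\tilde O(\epsilon^{-2})$ and $\tilde O(n+\epsilon^{-2})$ in expectation, while the worst-case gradient bounds are retained. If the samples only have variance at most $\sigma^2$ and the loss has a Lipschitz Hessian, about $\sigma^2/\epsilon^2$ calls suffice with any prescribed probability, and the leading constant is optimal. All bounds are polynomial in the dimension and in the inverse size of the perturbation.

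## 1. Introduction

This paper concerns the problem
$$\min_{w\in\mathbb R^d}\ h(w):=f(w)+g(w),\tag{1}$$
in which $\nabla f$ is Lipschitz continuous and $g$ is proper and lower semicontinuous, with a computable proximal operator. Neither function need be convex. The loss is either an expectation or a finite sum,
$$f(w)=\mathbb E_\xi[F(w,\xi)]\qquad\text{or}\qquad f(w)=\frac1n\sum_{j=1}^nf_j(w).\tag{2}$$
The standard example is empirical risk minimization with a robust loss and a sparsity penalty such as SCAD, MCP or the log-sum penalty.

The first non-asymptotic rates for general non-convex $g$ are due to Xu et al. (2019a). For Lipschitz $g$, Metel and Takeda (2019) obtained $O(\epsilon^{-5})$ gradient calls for expectations and $O(n^{2/3}\epsilon^{-3})$ for finite sums. Xu, Jin and Yang (2019b) removed the Lipschitz assumption and proved the three bounds quoted in the abstract.

In high dimension there are matching worst-case lower bounds, already for $g=0$. Arjevani et al. (2023) prove $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-squared smoothness. Peng et al. (2026) prove $\Omega(n+\sqrt n\,\epsilon^{-2})$ for sums of smooth components. With a Lipschitz Hessian and $g=0$, the rate $O(\epsilon^{-3.5})$ is attainable (Cutkosky and Mehta, 2020), but $\Omega(\epsilon^{-3})$ calls remain necessary (Arjevani et al., 2020).

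We therefore turn to smoothed analysis (Spielman and Teng, 2004). An adversary chooses $h$, and a small random linear term is then added. Drusvyatskiy et al. (2016) show that almost every linear perturbation of a semi-algebraic problem has nondegenerate critical points, but their result is qualitative. Cortild and Cartis (2026) give smoothed bounds for deterministic gradient descent under structural conditions such as radial monotonicity. We need no structure on $g$, and our proofs do not use nondegeneracy or an error bound.

Our two contributions are as follows. Here $\tau$ is the standard deviation of each coordinate of the perturbation, $L$ is the smoothness constant, and $\Delta$ controls the initial gap.

- For expectations with variance at most $\sigma^2$ and a Lipschitz Hessian, a mini-batch algorithm needs $(1+p)\sigma^2/\epsilon^2$ gradient calls plus a term polylogarithmic in $1/\epsilon$, where $p$ is the failure probability (Theorem 6). This is asymptotically the cost of estimating a single gradient. The constant is optimal as $p\to0$ (Property 8).
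- For finite sums of smooth components, a variance reduced algorithm needs
$$\tilde O\Big(n+\Big(1+\frac{dL\Delta}{\tau^2}\Big)\frac{L\Delta}{\epsilon^2}\Big)$$
gradient calls in expectation (Theorem 11). Up to logarithms, the factor $\sqrt n$ in the optimal worst-case bound is replaced by one that depends on neither $n$ nor $\epsilon$. For expectations of smooth samples, the same bound holds with $\sigma^2/\epsilon^2$ in place of $n$.

**Table 1.** Complexities in $n$ and $\epsilon$. Earlier bounds are worst-case. Those marked $*$ are for the perturbed problem.

| Algorithm | Reference | Setting | Gradient calls | Proximal operations |
|---|---|---|---|---|
| MBSGA | Metel and Takeda (2019) | bounded variance, Lipschitz $g$ | $O(\epsilon^{-5})$ | $O(\epsilon^{-4})$ |
| MB-SPG | Xu et al. (2019b) | bounded variance | $O(\epsilon^{-4})$ | $O(\epsilon^{-2})$ |
| DMBA$^*$ | Theorem 6 | bounded variance, Lipschitz Hessian | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
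| SPGR | Xu et al. (2019b) | bounded variance, smooth samples | $O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ |
| DVRA$^*$ | Theorem 11 | bounded variance, smooth samples | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| VRSGA | Metel and Takeda (2019) | finite sum, Lipschitz $g$ | $O(n^{2/3}\epsilon^{-3})$ | $O(\epsilon^{-3})$ |
| SPGR | Xu et al. (2019b) | finite sum | $O(n+\sqrt n\,\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| DVRA$^*$ | Theorem 11 | finite sum | $\tilde O(n+\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |

**Remark:** We do not improve the worst-case exponents. The new bounds depend polynomially on $d$ and $1/\tau$, and they use a growth condition that keeps the perturbed problem bounded below. For expectations, we need either smooth samples or a Lipschitz Hessian, which MBSGA does not.

## 2. Preliminaries

Norms are Euclidean, and $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Stochastic gradients are unbiased, and
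$$\mathbb E\|\nabla F(w,\xi)-\nabla f(w)\|^2\le\sigma^2$$
for some $\sigma>0$. For a finite sum, $\xi$ is a uniform index, and Section 5 needs no variance bound. Put $\bar n=n$ for finite sums and $\bar n=\lceil\sigma^2/\epsilon^2\rceil$ otherwise. We write $\partial$ for the limiting subdifferential, so that $\partial h=\nabla f+\partial g$ (Rockafellar and Wets, 1998, Exercise 8.8).

Fix $w^0\in\operatorname{dom}g$. The *tilt* of the problem by $y\in\mathbb R^d$ is given by
$$f_y(w)=f(w)+\langle y,w-w^0\rangle,\qquad h_y=f_y+g.$$
The problem to be solved is $h_v$, where $v\sim\mathcal N(0,\tau^2\mathrm{Id})$ is drawn once. A gradient call returns $\nabla F(w,\xi)+v$. The algorithm knows $\tau$ and the constants of the problem, but not $v$. As in Metel and Takeda (2019), an output $\bar w$ is $\epsilon$-stationary if
$$\mathbb E[\operatorname{dist}(0,\partial h_v(\bar w))]\le\epsilon.\tag{3}$$

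We assume that, for some $\Delta>0$ and all $w$,
$$h(w)\ge h(w^0)-\Delta+\frac{d\tau^2}{4\Delta}\|w-w^0\|^2.\tag{4}$$
It follows that
$$\gamma(y):=h(w^0)-\inf h_y\le\Delta\Big(1+\frac{\|y\|^2}{d\tau^2}\Big).\tag{5}$$
For example, if $\operatorname{dom}g$ lies within distance $R$ of $w^0$, then (4) holds with $\Delta=\gamma(0)+\tau\sqrt d\,R/2$. Weight decay also suffices (Section 6). Throughout, $0<\epsilon\le\min\{\tau/\sqrt d,\sqrt{L\Delta}\}$.

Set $\lambda=1/(4L)$ and
$$\operatorname{prox}_{\lambda g}(w)=\operatorname*{argmin}_x\Big\{g(x)+\frac1{2\lambda}\|x-w\|^2\Big\}.$$
Since $h$ is bounded below, $g=h-f$ is bounded below by a quadratic with Hessian $-L\,\mathrm{Id}$. Hence this set is nonempty, and its elements have norm $O(1+\|w\|)$. We fix any measurable selection.

**Property 1.** *Let $w^+\in\operatorname{prox}_{\lambda g}(w-\lambda G)$, $\delta=w^+-w$ and $u=-G-\delta/\lambda$. Then $u\in\partial g(w^+)$ and*
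$$h(w^+)\le h(w)-\langle G-\nabla f(w),\delta\rangle-\tfrac{3L}2\|\delta\|^2,\tag{6}$$
$$\|\nabla f_v(w^+)+u\|\le5L\|\delta\|+\|G-\nabla f_v(w)\|.\tag{7}$$

*Proof.* The inclusion is Fermat's rule. Comparing $w^+$ with $w$ in the proximal problem gives $g(w^+)+\langle G,\delta\rangle+2L\|\delta\|^2\le g(w)$. Adding the descent inequality for $f$ gives (6). The triangle inequality and smoothness give (7). ∎

A *candidate* is a pair $(\bar w,\bar u)$ with $\bar u\in\partial g(\bar w)$. Its *residual* $\|\nabla f_v(\bar w)+\bar u\|$ bounds $\operatorname{dist}(0,\partial h_v(\bar w))$.

We use the methods of Xu et al. (2019b, Theorems 2 and 3) as a fallback. On an instance with initial gap $\gamma$, they use $O(L\Delta/\epsilon^2)$ proximal operations to return a point whose expected squared distance in (3) is at most $\frac{\epsilon^2}{64}(1+\gamma/\Delta)$. MB-SPG does so with $O(\bar nL\Delta/\epsilon^2)$ gradient calls. If every $F(\cdot,\xi)$ is $L$-smooth, SPGR does so with $O(W)$ calls, where
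$$W=\bar n+\sqrt{\bar n}\,L\Delta/\epsilon^2.$$

**Property 2.** *Suppose candidates $(\bar w_i,\bar u_i)$ come with estimates $Y_i$ satisfying $\mathbb E\max_i\|Y_i-\nabla f_v(\bar w_i)\|\le\epsilon/4$. Accept the first one with $\|Y_i+\bar u_i\|\le\epsilon/2$. If there is none, run the fallback from $w^0$. Then the output satisfies (3). The same holds on any fixed instance with initial gap at most $3\Delta$.*

*Proof.* Accepted candidates contribute at most $\epsilon/2+\epsilon/4$ to the expectation. The fallback contributes at most $\epsilon/4$ by Jensen's inequality, since $\mathbb E\gamma(v)\le2\Delta$ by (5). ∎

We also use four standard facts, valid for $\ell\ge1$.

- **(C1)** A $\chi^2_d$ variable exceeds $2d+3\ell$ with probability at most $e^{-\ell}$ (Laurent and Massart, 2000, Lemma 1).
- **(C2)** Suppose a real martingale starts at zero and has conditionally Gaussian increments whose conditional variances sum to at most $s^2$. Its maximum exceeds $\sqrt{2\ell}\,s$ with probability at most $e^{-\ell}$.
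- **(C3)** Suppose a martingale in a Euclidean space starts at zero, its increments have norm at most $s$, and their conditional second moments sum to at most $s^2$. Its maximal norm exceeds $2\ell s$ with probability at most $2e^{-\ell}$ (a consequence of Pinelis, 1994, Theorem 3.4).
- **(C4)** With $O(\ell(1+\sigma^2/\alpha^2))$ calls one can estimate $\nabla f_v(w)$ so that the error exceeds $\alpha$ with probability at most $e^{-\ell}$. The error has second moment at most $\ell\alpha^2$ and does not depend on $v$.

For (C4), take $q=\lceil8\ell\rceil$ means of $\lceil36\sigma^2/\alpha^2\rceil$ calls each. Return the mean at the centre of the smallest ball that is centred at one of them and contains a majority of them (see Hsu and Sabato, 2016). By Chebyshev's and Hoeffding's inequalities, a majority lie within $\alpha/3$ of the gradient except with probability $e^{-q/8}$. The selected mean is then within $\alpha$. Its mean squared error is at most $q\alpha^2/36$.

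## 3. Dithering and an auxiliary process

Both algorithms use a cheap gradient estimator whose error is much larger than $\epsilon$ but changes slowly. At a random time $T$, the iterate is nearly stationary, though for the wrong tilt. We remove the error by logarithmically many corrections, which become smaller as $T$ approaches.

These corrections depend on $T$ and may move the iterate far, so $T$ is no longer a typical time. We therefore hide each correction inside a Gaussian vector, the *dither*, of a kind that is added throughout the run. The accumulated dither is subtracted in advance, and this initial shift is hidden by $v$.

Let $K=2^J$ with $J\ge1$. For $0\le j\le J$, split $\{0,\dots,K-1\}$ into $2^j$ consecutive *blocks of level $j$* of equal length. Write $a(I)$ for the first element of a block $I$. Given $\ell\ge1$, put
$$t=\frac{\tau^2}{8\ell J(2d+3\ell)}.\tag{8}$$

**Algorithm 1** (dithered proximal gradient template)

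**Input:** $J$, $\ell$, an integer $m\in[0,J]$, and rules for the estimates $V^k$ and $\hat G_j$.

1. Draw $T$ uniformly from $\{0,\dots,K-1\}$. Let $I_j$ be the block of level $j$ containing $T$, and let $T_j=a(I_j)$.
2. For every block $I$ of level $j\ge1$, independently draw $z_I\sim\mathcal N(0,t2^{-j}\mathrm{Id})$. Put $S^k=\sum_{a(I)\le k}z_I$. Set $C=0$.
3. For $k=0,\dots,T$:
   - Compute the cheap estimate $V^k$ of $\nabla f_v(w^k)$.
   - For each $1\le j\le m$ with $T_j=k$, in increasing order, compute a fresh estimate $\hat G_j$ of $\nabla f_v(w^k)$ and set $C=\hat G_j-V^k$.
   - Set $G^k=V^k+C+S^k-S^T$ and $w^{k+1}\in\operatorname{prox}_{\lambda g}(w^k-\lambda G^k)$.

**Output:** the candidate $\bar w=w^{T+1}$, $\bar u=-G^T-(w^{T+1}-w^T)/\lambda$.

Each coordinate of $S^k$ has variance at most $tJ$. Write
$$\delta_k=w^{k+1}-w^k,\qquad B^k=V^k-\nabla f_v(w^k),\qquad\nu_j=\hat G_j-\nabla f_v(w^{T_j}),\qquad\nu_0=B^0.$$
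Let $\omega$ be an array of independent samples, with a separate infinite row for each $V^k$ and each $\hat G_j$. We require that $B^k$ be a function of $(w^0,\dots,w^k,\omega)$ alone, and $\nu_j$ a function of $(w^{T_j},\omega)$ alone. Both of our estimators satisfy this, because $v$ cancels from their errors.

After its $j$th update, $C=\nu_j-B^{T_j}$. That update therefore changes $C$ by
$$c_j=\nu_j-\nu_{j-1}-(B^{T_j}-B^{T_{j-1}}).\tag{9}$$
By (7), the residual of the output is at most
$$5L\|\delta_T\|+\|B^T-B^{T_m}\|+\|\nu_m\|.\tag{10}$$

The *auxiliary process* runs for $k=0,\dots,K-1$ with
$$G^k=V^k+S^k=\nabla f(w^k)+v+B^k+S^k.\tag{11}$$
It evaluates $\nu_j$ and $c_j$ but does not use them. Its iterates and the errors $B^k$ are thus independent of $T$. We denote its probability and expectation by $\mathbb P_0$ and $\mathbb E_0$, and put
$$U=\frac1t\sum_{j=1}^m2^j\|c_j\|^2.$$

The next lemma compares the two processes. Its tool is the Gaussian likelihood ratio, used as in adaptive composition arguments in differential privacy (Dwork et al., 2010).

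**Lemma 3.** *Continue the loop of Algorithm 1 up to $k=K-1$. Every event $\mathcal E$ determined by $(T,\omega,w^0,\dots,w^K)$ satisfies*
$$\mathbb P(\mathcal E)\le8\,\mathbb P_0\big(\mathcal E\cup\{U>1/(8\ell)\}\big)+5e^{-\ell}.$$

*Proof.* View $\mathbb P_0$ as the product law of $(v,T,\omega,z)$. Through the auxiliary process, regard $\mathcal E$, $c_j$ and $U$ as defined on this space.

The vector $c_j$ depends on $z$ only through blocks starting before $T_j$. We can therefore define $\Psi(v,T,\omega,z)=(v,T,\omega,\tilde z)$ recursively by
$$\tilde z_{I_j}=z_{I_j}+c_j(v,T,\omega,\tilde z)\qquad(1\le j\le m),$$
with $\tilde z_I=z_I$ for all other blocks. In Algorithm 1,
$$G^k=\nabla f(w^k)+(v-S^T)+B^k+S^k+\sum_{1\le j\le m:\ T_j\le k}c_j.$$
By induction on $k$, its iterates are the auxiliary iterates at the point $\Psi(v-S^T,T,\omega,z)$.

We twice use the inequality
$$\mathbb P'(A)\le e\,\mathbb P_0(A)+\mathbb P'\Big(\log\frac{d\mathbb P'}{d\mathbb P_0}>1\Big).\tag{12}$$

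*The initial shift.* Let $\mathbb P_1$ be the law of $(v-S^T,T,\omega,z)$. At that point, its log density with respect to $\mathbb P_0$ is
$$-\frac{\langle v,S^T\rangle}{\tau^2}+\frac{\|S^T\|^2}{2\tau^2}.$$
By (C1) and (8), $\|S^T\|^2\le\tau^2/(8\ell)$ except with probability $e^{-\ell}$. Given such an $S^T$, the second term is at most $1/2$. The first is at most $1/2$ except with probability $e^{-\ell}$. Let $\mathbb P_2$ be the image of $\mathbb P_0$ under $\Psi$. Then (12) gives
$$\mathbb P(\mathcal E)=\mathbb P_1(\Psi^{-1}\mathcal E)\le e\,\mathbb P_2(\mathcal E)+2e^{-\ell}.$$

*The corrections.* Condition on $(v,T,\omega)$ and reveal the blocks in order of starting point, breaking ties by level. This shows that
$$\log\frac{d\mathbb P_2}{d\mathbb P_0}=\frac1t\sum_{j=1}^m2^j\Big(\langle\tilde z_{I_j},c_j\rangle-\tfrac12\|c_j\|^2\Big).$$
Let $c_j'=c_j$ if $t^{-1}\sum_{i\le j}2^i\|c_i\|^2\le1/(8\ell)$, and let $c_j'=0$ otherwise. Define $\mathbb P_2'$ like $\mathbb P_2$, using $c_j'$.

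Put $\mathcal E'=\mathcal E\cup\{U>1/(8\ell)\}$. The two densities agree on the complement of $\mathcal E'$, so $\mathbb P_2(\mathcal E')=\mathbb P_2'(\mathcal E')$. Under $\mathbb P_2'$, the log density of $\mathbb P_2'$ equals
$$\frac1t\sum_j2^j\langle z_{I_j},c_j'\rangle+\frac1{2t}\sum_j2^j\|c_j'\|^2.$$
The second term is at most $1/2$. The first is a martingale as in (C2) with $s^2=1/(8\ell)$, so it is at most $1/2$ except with probability $e^{-\ell}$. Hence (12) gives $\mathbb P_2(\mathcal E)\le e\,\mathbb P_0(\mathcal E')+e^{-\ell}$.

Combining the two bounds proves the lemma, since $e^2\le8$ and $e+2\le5$. ∎

## 4. Dithered mini-batch algorithm

In this section $\nabla^2f$ is $\rho$-Lipschitz for some $\rho>0$. The samples $F(\cdot,\xi)$ need not be smooth, and each sample is used in only one gradient call.

Fix $p\in(0,1)$, and set $\eta=p^3/20000$ and $\ell=\log(10/p)$. Let $K=2^J$ be the least power of two with $K\ge L\Delta/(\eta\epsilon^2)$. Put $N=J+1$ and
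$$\mu=\min\Big\{\frac L{N^2},\frac{\eta^2t}{\ell N^3\Delta}\Big\},\qquad r=\frac\mu{16\sqrt d\,\rho},\qquad\alpha=\frac{\mu r}{16\sqrt d},$$
$$\Lambda=\Big\lceil(d+1)\Big(1+\frac{12N\Delta}{\eta\mu r^2}\Big)\Big\rceil,\qquad b=\Big\lceil\frac{\Lambda\sigma^2}{\eta\alpha^2}\Big\rceil.$$
Let $m\ge0$ be the least integer with $2^m\ge\mu N^2\Delta/(\eta\epsilon^2)$. Since $\mu N^2\le L$, we have $m\le J$.

The following routine $D(x,w)$ estimates $\nabla f(w)-\nabla f(x)$. It stores a centre and a matrix $H$, and each mean it takes uses $b$ fresh calls.

- If $\|w-x\|>r/2$, return the mean at $w$ minus the mean at $x$.
- Otherwise, check whether the stored centre exists and lies within $r/2$ of $w$. If not, make $w$ the centre and rebuild $H$ from $d+1$ means, using forward differences of step $r$ along the coordinate axes. Return $H(w-x)$.

**Algorithm 2** (DMBA). Run Algorithm 1 with the following estimates.

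1. $V^0$ is a mean of $\lceil\sigma^2/(\mu\Delta)\rceil$ calls.
2. Each $k\ge1$ starts exactly one block that is the right half of its parent. Let $j$ be its level and $k'=k-K2^{-j}$. Set
$$V^k=V^{k'}+D(w^{k'},w^k)+j\mu(w^k-w^{k'}).\tag{13}$$
3. For $1\le j<m$, $\hat G_j$ is a mean of $\lceil p2^{j-m}\sigma^2/\epsilon^2\rceil$ calls. If $m\ge1$, then $\hat G_m$ is a mean of $\lceil\sigma^2/\epsilon^2\rceil$ calls.
4. Abort if $D$ requests more than $\Lambda$ means in total.

Nested reference points appear in Zhou et al. (2018), tree-based gradient estimates in Asi et al. (2021), and reuse of Hessians in Doikov et al. (2023). The last term of (13) pulls the iterate towards the start of each current block, which recalls the recursive regularization of Allen-Zhu (2018).

### 4.1. Convergence analysis

We analyze a *cleaned* version of DMBA. It never aborts, and it replaces any mean inside $D$ whose error exceeds $\alpha$ by the exact gradient. Theorem 6 accounts for the difference.

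Let $x_I=\sum_{k\in I}\delta_k$ be the displacement over a block. Let $Q=\sum_I\|x_I\|^2$, summed over the blocks of all levels.

**Property 4.** *In the cleaned version,*
$$\|D(x,w)-\nabla f(w)+\nabla f(x)\|\le\tfrac\mu4\|w-x\|,$$
*and $D$ requests at most $(d+1)(1+12NQ/r^2)$ means.*

*Proof.* In the first case of the routine, the error is at most $2\alpha\le\mu r/8\le\frac\mu4\|w-x\|$.

In the second case, each column of $H$ differs from the corresponding column of the Hessian at the centre by at most $\rho r/2+2\alpha/r\le3\mu/(16\sqrt d)$. The error in operator norm is thus at most $3\mu/16$. The segment from $x$ to $w$ lies within $r$ of the centre, which adds at most $\rho r\le\mu/16$.

In (13), $w^k-w^{k'}$ is the displacement over a left half, and distinct $k$ give distinct blocks. The first case therefore occurs at most $4Q/r^2$ times, at a cost of two means each.

Between consecutive rebuilds of $H$, the iterate moves by more than $r/2$. That time interval is a disjoint union of at most $2N$ blocks. By Cauchy–Schwarz, these blocks contribute at least $r^2/(8N)$ to $Q$. Different intervals use different blocks, so there are at most $1+8NQ/r^2$ rebuilds. Adding the two counts gives the claim. ∎

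**Lemma 5.** *The auxiliary process of the cleaned version satisfies*
$$\mathbb E_0\sum_{k<K}\|\delta_k\|^2\le\frac{4\Delta}L,\qquad\mathbb E_0Q\le\frac{32\Delta}\mu,\qquad\sum_{j=1}^J2^j\,\mathbb E_0\|B^{T_j}-B^{T_{j-1}}\|^2\le32\mu N^2\Delta.$$

*Proof.* Set $e_I=\nu_0$ for the block of level $0$, and $e_I=0$ for left halves. For a right half $I$ with sibling $I'$, let $e_I$ be the error of $D$ at time $a(I)$. Then $\|e_I\|\le\frac\mu4\|x_{I'}\|$ by Property 4. We claim that
$$B^k=\sum_{I\ni k}\big(e_I+\mu(w^k-w^{a(I)})\big).\tag{14}$$
This holds at $k=0$. With $j$ and $k'$ as in (13), the times $k$ and $k'$ share their blocks of levels $0,\dots,j-1$. All their other blocks contribute zero, except the right half starting at $k$, which contributes its $e_I$. So (14) follows from (13) by induction.

For each block,
$$\sum_{k\in I}\langle w^k-w^{a(I)},\delta_k\rangle=\tfrac12\|x_I\|^2-\tfrac12\sum_{k\in I}\|\delta_k\|^2.$$
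Also $\langle e_I,x_I\rangle\ge-\|e_I\|^2/\mu-\mu\|x_I\|^2/4$, and $\sum_I\|e_I\|^2\le\|\nu_0\|^2+\mu^2Q/16$. Since $\mu N\le L$, (14) gives
$$\sum_k\langle B^k,\delta_k\rangle\ge\frac{3\mu}{16}Q-\frac{\|\nu_0\|^2}\mu-\frac L2\sum_k\|\delta_k\|^2.$$
Summation by parts gives
$$\sum_k\langle v+S^k,\delta_k\rangle=\langle v+S^{K-1},w^K-w^0\rangle-\Xi,\qquad\Xi=\sum_I\langle z_I,w^{a(I)}-w^0\rangle.$$
Summing (6) with the directions (11), we obtain
$$\frac{3\mu}{16}Q+L\sum_k\|\delta_k\|^2\le\gamma(v+S^{K-1})+\frac{\|\nu_0\|^2}\mu+\Xi.$$

The iterates are square integrable, because $D$ and the proximal map grow at most linearly. Since $z_I$ is independent of $w^{a(I)}$, we have $\mathbb E_0\Xi=0$. By (5) and $tJ\le\tau^2$, the first term on the right has expectation at most $3\Delta$. The second has expectation at most $\Delta$. This proves the first two bounds.

The difference $B^{T_j}-B^{T_{j-1}}$ vanishes if $I_j$ is a left half. Otherwise it equals $e_{I_j}+j\mu x_{I_j'}$, whose norm is at most $\mu N\|x_{I_j'}\|$. The block $I_j$ is uniform among $2^j$ blocks and independent of the iterates. The third sum is therefore at most $\mu^2N^2\,\mathbb E_0Q$. ∎

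**Theorem 6.** *Assume (4), bounded variance and a $\rho$-Lipschitz Hessian. There is an event $\mathcal G$ of probability at least $1-p$ on which DMBA does not abort, and its residual $X$ satisfies*
$$\mathbb E[X^2\mathbf 1_{\mathcal G}]\le(1+p)^2\epsilon^2.$$
*DMBA always uses $O(L\Delta/(p^3\epsilon^2))$ proximal operations and at most*
$$(1+p)\frac{\sigma^2}{\epsilon^2}+\Pi$$
*gradient calls. Here $\Pi=J+\lceil\sigma^2/(\mu\Delta)\rceil+\Lambda b$ is bounded by a polynomial in $d,\rho,\sigma,\Delta,1/L,1/\tau,1/p$ and $\log(2L\Delta/\epsilon^2)$.*

*Proof.* The counts follow by adding the batch sizes.

We have $\mathbb E\|\nu_m\|^2\le\epsilon^2$. For $m\ge1$ this follows from the batch size of $\hat G_m$. For $m=0$ it follows from $\mu\Delta\le\eta\epsilon^2$.

If $m=0$, then $U=0$. If $m\ge1$, then $2^m\le2\mu N^2\Delta/(\eta\epsilon^2)$, and hence
$$\mathbb E_0\|\nu_j\|^2\le2^{1-j}\frac{\mu N^2\Delta}{p\eta}\qquad(0\le j\le m).$$
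By (9) and Lemma 5,
$$\mathbb E_0U\le\frac3t\Big(\frac{6\mu N^3\Delta}{p\eta}+32\mu N^2\Delta\Big)\le\frac{114\,\eta}{p\ell}.$$

Let $Y=5L\|\delta_T\|+\|B^T-B^{T_m}\|$. Since $T_J=T$, Cauchy–Schwarz gives
$$\|B^T-B^{T_m}\|^2\le2^{-m}\sum_{j>m}2^j\|B^{T_j}-B^{T_{j-1}}\|^2.$$
Lemma 5 and the independence of $T$ now yield
$$\mathbb E_0Y^2\le\frac{200L\Delta}K+64\cdot2^{-m}\mu N^2\Delta\le264\,\eta\epsilon^2.$$

Let $\mathcal E=\{Y>p\epsilon\}\cup\{Q>\Delta/(\eta\mu)\}$. By Markov's inequality and Lemma 3, the cleaned algorithm satisfies
$$\mathbb P(\mathcal E)\le8\Big(\frac{264\eta}{p^2}+32\eta+\frac{912\eta}p\Big)+\frac p2\le\frac{9664\,\eta}{p^2}+\frac p2.$$

By Chebyshev's inequality, the first $\Lambda$ means requested by $D$ all have error at most $\alpha$, except with probability $\eta$. Let $\mathcal G$ be the event that they do and that $\mathcal E$ fails. Then $\mathbb P(\mathcal G)\ge1-p$.

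On $\mathcal G$, Property 4 shows that at most $\Lambda$ means are requested, so DMBA coincides with its cleaned version. There (10) gives $X\le p\epsilon+\|\nu_m\|$. Minkowski's inequality completes the proof. ∎

Testing the candidate gives a guarantee in the form (3).

**Corollary 7.** *Under the assumptions of Theorem 6, fix $p$ and the problem constants. An $\epsilon$-stationary solution (3) can be found with $O(\epsilon^{-2})$ proximal operations. The number of gradient calls is always $O(\epsilon^{-4})$, and it is $O(\epsilon^{-2})$ with probability at least $1-3p$.*

*Proof.* Run DMBA with accuracy $\sqrt p\,\epsilon/8$. By Markov's inequality, it returns a residual of at most $\epsilon/4$ with probability at least $1-2p$. Apply Property 2 with a mean of $\lceil16\sigma^2/(p\epsilon^2)\rceil$ calls and MB-SPG as the fallback. The error of this mean exceeds $\epsilon/4$ with probability at most $p$. Thus the fallback is needed with probability at most $3p$. ∎

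The leading term of Theorem 6 is sharp as $p\to0$.

**Property 8.** *Let $g=0$, $w^0=0$ and $F(w,\xi)=\frac L2\|w\|^2+\langle\xi,w\rangle$, where $\xi\sim\mathcal N(0,\frac{\sigma^2}d\mathrm{Id})$. Suppose an algorithm sees only the results of $M$ gradient calls, and that $\mathbb E[\|\nabla h_v(\bar w)\|^2\mathbf 1_{\mathcal G}]\le\epsilon^2$ for an event with $\mathbb P(\mathcal G)\ge1-p$. Then*
$$M\ge(1-\sqrt{3p})\frac{\sigma^2}{\epsilon^2}-\frac{\sigma^2}{d\tau^2}.$$

*Proof.* The calls reveal at most $M$ observations $v+\xi_i$ with independent noises. Given $M$ such observations, $v$ is Gaussian with covariance $s^2\mathrm{Id}$, where $s^{-2}=\tau^{-2}+Md/\sigma^2$.

Among balls of a given radius, the one centred at the mean has the greatest Gaussian measure. Hence $\|\nabla h_v(\bar w)\|^2=\|L\bar w+v\|^2$ stochastically dominates $s^2\chi^2_d$. The second moment of $\chi_d^2$ is at most $3d^2$, so by Cauchy–Schwarz an event of probability $p$ carries at most $\sqrt{3p}\,d$ of its mean. Therefore $\epsilon^2\ge(1-\sqrt{3p})\,ds^2$, which rearranges to the claim. ∎

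This instance satisfies (4) with $\Delta=d\tau^2/(2L)$. It also satisfies the assumptions of the next section.

## 5. Variance reduced method for finite sums and smooth samples

We now drop the assumption on the Hessian and suppose that every $F(\cdot,\xi)$ is $L$-smooth. For finite sums, this is the smoothness assumption of Metel and Takeda (2019). An *$\alpha$-estimate* means the full gradient for a finite sum, and the estimator (C4) otherwise. The notation $\tilde O$ hides powers of $\log(2W)$.

Put $\bar J=\lceil\log_2W\rceil$ and $\ell=2\bar J$. A *run of depth $J$* is Algorithm 1 with the following choices. Let
$$\beta=\frac t{128\ell^3J}.$$
Let $m$ be the least $j\ge0$ such that $j=J$ or $2\ell\sqrt{\beta2^{-j}}\le\epsilon/16$. Put $\alpha=\min\{\sqrt{\beta2^{-m}},\epsilon/16\}$. The vectors $V^0$ and $\hat G_j$ are $\alpha$-estimates, and
$$V^{k+1}=V^k+\frac1{b_k}\sum_{i=1}^{b_k}\big(\nabla F(w^{k+1},\xi^k_i)-\nabla F(w^k,\xi^k_i)\big),\qquad b_k=1+\Big\lfloor\frac{4L^2K\|\delta_k\|^2}\beta\Big\rfloor,\tag{15}$$
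with fresh samples $\xi_i^k$. The run aborts before computing $V^{k+1}$ if $\sum_{i\le k}\|\delta_i\|^2>10\ell\Delta/L$.

The recursion (15) is the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018). Its batch is proportional to the squared step, as in Arjevani et al. (2020). Those analyses keep the error of the estimator small. We let it grow to a size independent of $\epsilon$, up to logarithms. This is possible because the error is a martingale, so it acts as a random tilt whose changes do not raise the tilted objective on average.

**Algorithm 3** (DVRA)

1. For $J=1,\dots,\bar J$, perform a fresh run of depth $J$ from $w^0$. If it does not abort, test its candidate as in Property 2 with a fresh $\epsilon/(4\ell)$-estimate. Return the first accepted candidate.
2. If none is accepted, or as soon as step 1 would exceed $W$ gradient calls, run SPGR.

### 5.1. Convergence analysis

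**Lemma 9.** *Consider the auxiliary process of a run of depth $J$, without the abort rule. With probability at least $1-7Ke^{-\ell}$,*
$$U\le\frac1{8\ell},\qquad\|B^T-B^{T_m}\|+\|\nu_m\|\le\frac\epsilon8,\qquad\sum_{k<K}\|\delta_k\|^2\le\frac{10\ell\Delta}L.$$

*Proof.* Condition on $T$. Revealed one sample at a time, $B^k-B^0$ is a martingale. Each sample in (15) contributes an increment of norm at most $2L\|\delta_k\|/b_k$. Over one step, the squares of these bounds sum to at most $\beta/K$. Thus (C3) applies on any fixed window of at most $K2^{-j}$ steps, with $s=\sqrt{\beta2^{-j}}$.

*The corrections.* By (C3) and (C4), the following bounds hold except with probability $3(J+1)e^{-\ell}$:

- $\|\nu_j\|\le\alpha$ for $0\le j\le m$;
- $\|B^{T_j}-B^{T_{j-1}}\|\le2\ell\sqrt{\beta2^{-j}}$ for $1\le j\le m$;
- $\|B^T-B^{T_m}\|\le\epsilon/16$, this difference being zero if $m=J$.

The second claim follows. By (9), $\|c_j\|\le4\ell\sqrt{\beta2^{-j}}$. Hence $U\le16\ell^2J\beta/t=1/(8\ell)$, which is the first claim.

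*The tilt.* Put $y^k=v+B^k+S^k$. By (C1) and (C3), except with a further probability $(K+3)e^{-\ell}$, we have for all $k<K$
$$\|v\|\le\tau\sqrt{5\ell d},\qquad\|S^k\|\le\frac\tau{\sqrt{8\ell}},\qquad\|B^k\|\le3\ell\sqrt\beta\le\frac\tau{10}.$$
Hence $\|y^k\|\le3\tau\sqrt{\ell d}$. Writing $\zeta=\tau\sqrt d\,\|w-w^0\|/\Delta$, assumption (4) gives
$$h_{y^k}(w)-h(w^0)\ge\Delta\big(\zeta^2/4-3\sqrt\ell\,\zeta-1\big).\tag{16}$$
The right side is always at least $-10\ell\Delta$. It exceeds $5\Delta$ whenever
$$\|w-w^0\|>R:=\frac{14\sqrt\ell\,\Delta}{\tau\sqrt d}.$$

*Descent.* By (6) and (11), $h_{y^k}(w^{k+1})\le h_{y^k}(w^k)-\frac{3L}2\|\delta_k\|^2$. Summing gives
$$h_{y^k}(w^{k+1})-h(w^0)+\frac{3L}2\sum_{i\le k}\|\delta_i\|^2\le\Xi_k:=\sum_{i=1}^k\langle y^i-y^{i-1},w^i-w^0\rangle.\tag{17}$$
Let $\Xi_k'$ be this sum restricted to the indices with $\|w^i-w^0\|\le R$. The iterate $w^i$ is determined before the new randomness in $y^i-y^{i-1}$ is drawn. So $\Xi'$ is the sum of two martingales.

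The part coming from $S$ satisfies (C2) with $s^2=R^2tJ\le9\Delta^2/\ell$. The part coming from $B$ satisfies (C3) with $s^2=R^2\beta\le9\Delta^2/(128\ell^4)$. Except with probability $3e^{-\ell}$, therefore,
$$\max_k\Xi_k'\le\Big(\sqrt{18}+\frac6{\sqrt{128}}\Big)\Delta\le5\Delta.$$

Suppose $\|w^i-w^0\|\le R$ for all $i\le k$. Then $\Xi_k=\Xi_k'\le5\Delta$, and (16) and (17) give $\|w^{k+1}-w^0\|\le R$. By induction this holds throughout. Taking $k=K-1$ in (17) gives
$$\frac{3L}2\sum_{k<K}\|\delta_k\|^2\le5\Delta+10\ell\Delta\le15\ell\Delta,$$
which is the third claim.

The failure probabilities sum to $(K+3J+9)e^{-\ell}\le7Ke^{-\ell}$. ∎

**Lemma 10.** *A run of depth $J\le\bar J$ and its test use at most $K=2^J$ proximal operations and*
$$\tilde O\big(\bar n+K(1+dL\Delta/\tau^2)\big)$$
*gradient calls. The probability, over $v$ and the run, that they yield no accepted candidate is $O(\ell L\Delta/(K\epsilon^2))$.*

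*Proof.* By the abort rule, (15) uses at most $2K+80\ell KL\Delta/\beta$ calls, and $1/\beta=\tilde O(d/\tau^2)$.

If $m\ge1$, its minimality gives $\alpha\ge\epsilon/(46\ell)$. If $m=0$, then $1/\alpha=\tilde O(1/\epsilon)$ because $\epsilon\le\tau/\sqrt d$. Each of the at most $J+2$ remaining estimates therefore costs $\tilde O(\bar n)$.

In the auxiliary process, $T$ is uniform and independent of the iterates. Hence
$$\mathbb P_0\Big(5L\|\delta_T\|>\frac\epsilon8,\ \sum_k\|\delta_k\|^2\le\frac{10\ell\Delta}L\Big)\le\frac{16000\,\ell L\Delta}{K\epsilon^2}.$$
For the run without the abort rule, let $\mathcal E$ be the event that $\sum_k\|\delta_k\|^2>10\ell\Delta/L$ or that (10) exceeds $\epsilon/4$. Lemmas 3 and 9 give
$$\mathbb P(\mathcal E)\le\frac{128000\,\ell L\Delta}{K\epsilon^2}+(56K+5)e^{-\ell}.$$

Outside $\mathcal E$, the run does not abort and its residual is at most $\epsilon/4$. The test then rejects with probability at most $e^{-\ell}$. The claim follows from $e^{-\ell}\le K^{-2}$ and $L\Delta\ge\epsilon^2$. ∎

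The failure probability is inversely proportional to $K$, while the cost is linear in $K$. This gives a bound in expectation.

**Theorem 11.** *Assume (4) and that every $F(\cdot,\xi)$ is $L$-smooth. Then DVRA returns an $\epsilon$-stationary solution (3). In expectation over $v$ and the algorithm, it uses*
$$\tilde O\Big(\bar n+\Big(1+\frac{dL\Delta}{\tau^2}\Big)\frac{L\Delta}{\epsilon^2}\Big)$$
*gradient calls and $\tilde O(L\Delta/\epsilon^2)$ proximal operations.*

*Moreover, DVRA never uses more than $O(\bar n+\sqrt{\bar n}\,L\Delta/\epsilon^2)$ gradient calls. Its output is $\epsilon$-stationary on every fixed instance with $L$-smooth samples and initial gap at most $3\Delta$, even without a perturbation or (4).*

*Proof.* There are at most $\bar J$ tests. By (C4), their largest error has expectation at most $\sqrt{\bar J\ell}\,\epsilon/(4\ell)\le\epsilon/4$. Property 2 gives both stationarity claims. The bound $O(W)$ holds by construction.

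For the expected cost, first ignore the cap of $W$ calls. Depth $J+1$ is reached only if depth $J$ yields no accepted candidate. By Lemma 10, the expected sum of the values of $K$ over all runs performed is at most
$$2+\sum_{J=1}^{\bar J-1}2^{J+1}\,O\Big(\frac{\ell L\Delta}{2^J\epsilon^2}\Big)=\tilde O\Big(\frac{L\Delta}{\epsilon^2}\Big).$$
Together with the cost bound of Lemma 10, this gives the stated bounds for step 1.

Since $2^{\bar J}\ge W$, all runs fail with probability $O(\ell L\Delta/(W\epsilon^2))$. By Markov's inequality, the cap is reached with probability at most the expected uncapped cost of step 1 divided by $W$. SPGR uses $O(W)$ gradient calls and $O(L\Delta/\epsilon^2)$ proximal operations, so its expected cost is also within the stated bounds. ∎

**Corollary 12.** *Under the assumptions of Theorem 11, fix $d,L,\Delta,\sigma$ and $\tau$. The expected gradient call complexity of DVRA is $\tilde O(n+\epsilon^{-2})$ for finite sums and $\tilde O(\epsilon^{-2})$ for expectations. The latter is optimal up to logarithmic factors.*

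*Proof.* Only optimality remains to be shown. Suppose an algorithm satisfies (3) on the instance of Property 8 with $M$ calls in expectation. Stop it after $20M$ calls. By Markov's inequality, with probability at least $0.9$ it has finished with a gradient of norm at most $20\epsilon$. Property 8 with $p=0.1$ then gives $M=\Omega(\sigma^2/\epsilon^2)$ as $\epsilon\to0$. ∎

## 6. Application

Metel and Takeda (2019) study binary classification with data $(x^j,y^j)\in\mathbb R^d\times\{-1,1\}$. They use the Lorenz loss $\mathcal L(s)=\log(1+\min\{s-1,0\}^2)$ and the log-sum penalty. Adding weight decay $\theta>0$ gives
$$f_j(w)=\mathcal L(y^j\langle w,x^j\rangle)+\tfrac\theta2\|w\|^2.$$

**Property 13.** *Let $w^0=0$, and let $g\ge0$ be lower semicontinuous with $g(0)=0$. The assumptions of Theorem 11 hold with*
$$L=2\max_j\|x^j\|^2+\theta,\qquad\Delta=\max\{\log2,\ d\tau^2/(2\theta)\}.$$

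*Proof.* The derivative of $\mathcal L$ is continuous, and $|\mathcal L''|\le2$ away from $s=1$. This gives the value of $L$. Also $h(0)=\log2$ and $h(w)\ge\frac\theta2\|w\|^2$, which give (4). ∎

The property covers the log-sum penalty, SCAD, MCP and the capped $\ell_1$-norm. It also covers regularizers that are not Lipschitz, such as $\ell_q$ penalties with $0\le q<1$ and sparsity constraints. The sigmoid loss has bounded first three derivatives, so with bounded features and weight decay, Theorem 6 applies to its population risk.

Problems of the form $h_v$ also arise by design. Objective perturbation adds weight decay and a Gaussian linear term to an empirical risk (Kifer et al., 2012).

## 7. Conclusion and future research

After a small random tilt, stationary points of (1) can be found with $\tilde O(\epsilon^{-2})$ stochastic gradients, or $\tilde O(n+\epsilon^{-2})$ for a finite sum. This holds for any regularizer with a computable proximal operator, under the growth and smoothness conditions above. With a Lipschitz Hessian, the leading term is the cost of estimating one gradient.

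We have not optimized the polynomial factors, and $\Pi$ in Theorem 6 has high degree, so we make no claim about practical performance. Two questions are left open: whether the factor $dL\Delta/\tau^2$ in Theorem 11 can be reduced, and whether the $O(\epsilon^{-2})$ cost in Corollary 7 can be achieved in expectation.

## References

- Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Sekhari, A., Sridharan, K. (2020). Second-order information in non-convex stochastic optimization: power and limitations. *COLT*.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
- Asi, H., Feldman, V., Koren, T., Talwar, K. (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
- Cortild, D., Cartis, C. (2026). From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.
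- Cutkosky, A., Mehta, H. (2020). Momentum improves normalized SGD. *ICML*.
- Doikov, N., Chayti, E. M., Jaggi, M. (2023). Second-order optimization with lazy Hessians. *ICML*.
- Drusvyatskiy, D., Ioffe, A., Lewis, A. (2016). Generic minimizing behavior in semi-algebraic optimization. *SIAM J. Optim.* 26.
- Dwork, C., Rothblum, G., Vadhan, S. (2010). Boosting and differential privacy. *FOCS*.
- Fang, C., Li, C. J., Lin, Z., Zhang, T. (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Hsu, D., Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR* 17.
- Kifer, D., Smith, A., Thakurta, A. (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.
- Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
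- Metel, M. R., Takeda, A. (2019). Simple stochastic gradient methods for non-smooth non-convex regularized optimization. *ICML*.
- Nguyen, L., Liu, J., Scheinberg, K., Takáč, M. (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Peng, Y., Tang, Z., Jia, W. (2026). Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Rockafellar, R. T., Wets, R. (1998). *Variational Analysis*. Springer.
- Spielman, D., Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51.
- Xu, Y., Qi, Q., Lin, Q., Jin, R., Yang, T. (2019a). Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. *ICML*.
- Xu, Y., Jin, R., Yang, T. (2019b). Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. arXiv:1902.07672.
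- Zhou, D., Xu, P., Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811.
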